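# A short proof of optimality conditions and sensitivity estimates for parametric nonconvex minimax programs in Asplund spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

For parametric minimax programs in Asplund spaces, An, Hung, Ngoan and Tuyen obtained a multiplier rule and an upper estimate for the Mordukhovich subdifferential of the optimal value function. Both results assume closedness and semicontinuity of the data and two metric qualification conditions. The estimate also assumes $\mu$-inner semicontinuity of the solution map. We prove both results directly from the definitions. The main step is a Hahn–Banach type statement for closed sets, obtained by taking a minimal convex function, lowering it at a point of differentiability, and applying Ekeland's principle. No subdifferential calculus, separable reduction, renorming or smooth variational principle is needed. The proof uses a single distance estimate, which is weaker than the two qualification conditions and is automatic for locally Lipschitz objectives.

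**Keywords** Minimax programming · Metric qualification condition · Optimal value function · Mordukhovich subdifferential · Asplund space · Minimal convex function

**Mathematics Subject Classification** 49K35 · 49J52 · 90C31 · 90C46

## 1 Introduction

A *discrete minimax problem* asks for the least value of the maximum of finitely many functions over a feasible set; see [9] for the classical theory. When the data depend on a parameter, one wants both *optimality conditions* at a solution and a *sensitivity analysis* of the optimal value.

Optimality conditions for nonsmooth minimax problems were given by Chuong and Kim [5] for Lipschitz data and by Bao et al. [2] under normal compactness and qualification assumptions. Sensitivity was studied in finite dimensions by Darkhovskii and Levitin [8]. An, Hung, Ngoan and Tuyen [1] treated both questions in Asplund spaces under *metric qualification conditions*, which require neither Lipschitz continuity nor compactness. Their main results are a multiplier rule [1, Theorem 3.1] and an estimate for the subdifferential of the optimal value function [1, Theorem 4.1]. Exact formulas for nearly convex problems in finite dimensions are given in [24].

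The proofs in [1] use coderivatives, a subdifferential rule for maxima, a theorem on marginal functions, and the *intersection rule* for limiting normals from [20, 21]. The difficulty lies in the intersection rule. Its shortest derivation known to us applies a subdifferential sum rule to distance functions, an idea of Ioffe [15]; see [16, Sect. 8.1], and [25] for related results in Asplund spaces. The sum rule rests on Fabian's fuzzy sum rule [12] or on the equivalent extremal principle [17, Chapter 2]. The proofs of these that we know have three stages:

1. a reduction to separable subspaces [7, 12, 14];
2. a Fréchet smooth renorming of those subspaces;
3. a variational argument in the smooth space, usually by the Borwein–Preiss principle [4].

In this paper we replace the sum rule and all three stages by one short argument with convex functions (Proposition 3.1). The argument works in the given space and uses the Asplund property exactly as it is defined. The intersection rule follows from it (Proposition 3.2), and one application of that rule gives each of the two theorems of [1] (Theorems 3.1 and 4.1). All of these steps are proved in full. The Lipschitz versions of the theorems follow as special cases.

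The contribution is the proof of Proposition 3.1, which we have not found in the literature. The statement itself follows from the fuzzy sum rule, and several ingredients are borrowed.

- Minimal sublinear functionals give a classical proof of the Hahn–Banach theorem; see Simons [23].
- The estimate for almost supporting affine functions is Šmulyan's test [22], and the lowering step is akin to the slicing arguments of Namioka and Phelps [19].
- Ekeland and Lebourg [11] used Ekeland's principle to produce $\varepsilon$-supports in smooth spaces.
- Proposition 3.2 combines exact penalization [6, 15] with the usual passage to a product of sets; compare [3].
- The lifting of normals in Section 4 is the idea behind [17, Theorem 1.108] and [18].

Section 2 states the problem and the assumptions. Section 3 proves the three propositions and the optimality conditions. Section 4 treats the optimal value function, and Section 5 concludes.

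Throughout, spaces are real Banach spaces and products carry the sum norm. We write $\mathbb B(x,r)$ for the open ball and $d(x,\Omega)$ for the distance to a set. A set is *closed near* a point if its intersection with some closed ball about that point is closed.

## 2 Preliminaries

Let $G:X\rightrightarrows Y$, let $K=\{1,\dots,m\}$, and let $\varphi_k:X\times Y\to\mathbb R\cup\{+\infty\}$ for $k\in K$. Put $\varphi=\max_{k\in K}\varphi_k$. We study the problem

$$\min_{y\in G(x)}\varphi(x,y). \tag{$P_x$}$$

Its optimal value function and solution map are

$$\mu(x)=\inf_{y\in G(x)}\varphi(x,y),\qquad M(x)=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}.$$

The map $M$ is *$\mu$-inner semicontinuous* at $(\bar x,\bar y)$ if, whenever $x_n\to\bar x$ and $\mu(x_n)\to\mu(\bar x)$, there are $y_n\in M(x_n)$ with $y_n\to\bar y$.

**Definition 2.1** (See [17, Chapter 1]) Let $\Omega$ be a subset of a Banach space $E$.

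(i) For $u\in\Omega$ and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(u;\Omega)$ of *$\varepsilon$-normals* consists of the $\zeta\in E^*$ such that, for each $\varepsilon'>\varepsilon$,

$$\langle\zeta,v-u\rangle\le\varepsilon'\|v-u\|\quad\text{for all }v\in\Omega\text{ near }u.$$

(ii) The *Mordukhovich normal cone* $N(\bar u;\Omega)$ consists of the weak\* limits of sequences $\zeta_n\in\widehat N_{\varepsilon_n}(u_n;\Omega)$, where $u_n\to\bar u$ in $\Omega$ and $0<\varepsilon_n\to0$.

(iii) For a function $f$ finite at $\bar u$ and for $\lambda\ge0$, put

$$\lambda\circ\partial f(\bar u)=\{\zeta\mid(\zeta,-\lambda)\in N((\bar u,f(\bar u));\operatorname{epi}f)\}.$$

The values $\lambda=1$ and $\lambda=0$ give the *Mordukhovich subdifferential* $\partial f(\bar u)$ and the *singular subdifferential* $\partial^\infty f(\bar u)$. Since $N$ is a cone, $\lambda\circ\partial f(\bar u)=\lambda\,\partial f(\bar u)$ for $\lambda>0$. Thus the notation agrees with [1].

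**Definition 2.2** Finitely many sets $C_i$ satisfy the *metric qualification condition* (MQC) at a common point $\bar w$ if there is $\gamma>0$ such that $d(w,\bigcap_iC_i)\le\gamma\sum_i d(w,C_i)$ for all $w$ near $\bar w$.

The two theorems of [1] impose the same assumptions on different data, so we state the assumptions once. Let $\Gamma$ be a subset of a Banach space $Z$, let $f_k:Z\to\mathbb R\cup\{+\infty\}$ for $k\in K$, and put $f=\max_k f_k$. Let $\bar z\in\Gamma$ be a point at which $\bar r=f(\bar z)$ is finite. Set

$$\bar w=(\bar z,\bar r),\qquad I=\{k\in K\mid f_k(\bar z)=\bar r\},\qquad \bar f=\max_{k\in I}f_k,$$

$$\Lambda=\Big\{\lambda\in\mathbb R^m_+\ \Big|\ \sum_{k\in K}\lambda_k=1,\ \lambda_k=0\text{ for }k\notin I\Big\},$$

$$C_0=\Gamma\times\mathbb R,\qquad C_k=\operatorname{epi}f_k,\qquad S=C_0\cap\bigcap_{k\in I}C_k,\qquad T=C_0\cap\operatorname{epi}f.$$

The assumptions of [1] on the data $(\Gamma,f_k,\bar z)$ are as follows.

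- **(H1)** $\Gamma$ is closed, $f_k$ is lower semicontinuous for $k\in I$, and $f_k$ is upper semicontinuous at $\bar z$ for $k\notin I$.
- **(H2)** The two sets $\operatorname{epi}\bar f$ and $C_0$ satisfy (MQC) at $\bar w$.
- **(H3)** The sets $C_k$, $k\in I$, satisfy (MQC) at $\bar w$.

We need only the following.

- **(Q1)** The sets $C_0$ and $C_k$, $k\in I$, are closed near $\bar w$, and $f_k$ is upper semicontinuous at $\bar z$ for $k\notin I$.
- **(Q2)** There is $\gamma>0$ such that $d(w,S)\le\gamma\sum_{k\in I}d(w,C_k)$ for all $w\in C_0$ near $\bar w$.

Clearly (H1) implies (Q1). Conditions (H2) and (H3), with constants $\gamma_2$ and $\gamma_3$, imply (Q2), because for $w\in C_0$ near $\bar w$,

$$d(w,S)\le\gamma_2\,d(w,\operatorname{epi}\bar f)\le\gamma_2\gamma_3\sum_{k\in I}d(w,C_k).$$

A Banach space is *Asplund* if every continuous convex function on an open convex subset is Fréchet differentiable at the points of a dense $G_\delta$ subset. Finite products of Asplund spaces are Asplund [19].

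Besides Zorn's lemma and the uniform boundedness principle, we use three standard facts.

**(F1)** A convex function $E\to\mathbb R$ that lies below a continuous function is continuous and has a subgradient at every point [22].

**(F2)** (Ekeland [10]) Let $\psi$ be continuous and bounded below on a closed set $D\subset E$, let $u_0\in D$, and let $\kappa>0$. Then some $u\in D$ satisfies $\psi(u)\le\psi(u_0)$ and $\psi(u)\le\psi(v)+\kappa\|v-u\|$ for all $v\in D$.

**(F3)** Every bounded sequence $(\zeta_n)$ in the dual of an Asplund space has a weak\* convergent subsequence; see [13].

We recall the short proof of (F3). The continuous convex function $P(v)=\limsup_n\langle\zeta_n,v\rangle$ has a derivative $\xi$ at some point $h$. Take a subsequence with $\langle\zeta_n,h\rangle\to P(h)$. Along it, $\limsup_n\langle\zeta_n,v\rangle\le(P(h+tv)-P(h))/t$ for every $v$ and every $t>0$. Letting $t\downarrow0$, for both $v$ and $-v$, gives $\langle\zeta_n,v\rangle\to\langle\xi,v\rangle$.

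## 3 Optimality conditions

### 3.1 Normals from a minimal convex function

If a sublinear function $p$ is nonnegative on a convex set containing the origin, then some linear $\xi\le p$ is nonnegative on that set. This is the Mazur–Orlicz form of the Hahn–Banach theorem [23]. The next proposition is an approximate version for sets that need not be convex.

**Proposition 3.1** *Let $E$ be an Asplund space, let $\Omega\subset E$ be closed near $\bar u\in\Omega$, and let $\varepsilon>0$. Let $p:E\to\mathbb R$ be continuous and sublinear, and suppose that*

$$p(u-\bar u)\ge\varepsilon\|u-\bar u\|\quad\text{for all }u\in\Omega\text{ near }\bar u.$$

*Then there are $u\in\Omega\cap\mathbb B(\bar u,\varepsilon)$ and $\xi\in E^*$ such that $\xi\le p$ and $-\xi\in\widehat N_\varepsilon(u;\Omega)$.*

**Proof** We may assume that $\bar u=0$. Choose $\rho\in(0,\varepsilon)$ so that $D=\{u\in\Omega\mid\|u\|\le\rho\}$ is closed and $p\ge\varepsilon\|\cdot\|$ on $D$. Put $q=p-\varepsilon\rho$.

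*Step 1. Take a minimal function.* Consider the convex functions $g:E\to\mathbb R$ with

$$q\le g\le p\ \text{ on }E,\qquad g\ge0\ \text{ on }D. \tag{3.1}$$

The function $p$ is one of them, and so is the pointwise infimum of any nonempty chain of them. By Zorn's lemma there is a minimal one, $g$. It is continuous by (F1).

Since $g(0)=0>q(0)$, the open set $\{g>q\}$ is nonempty. It therefore contains a point $h$ at which $g$ has a Fréchet derivative $\xi$. For all $e\in E$ and $t>0$,

$$g(h)+t\langle\xi,e\rangle\le g(h+te)\le p(h)+t\,p(e).$$

Letting $t\to\infty$ gives $\xi\le p$. By differentiability, there is $s>0$ such that

$$g(h+e)\le g(h)+\langle\xi,e\rangle+\varepsilon s/4\quad\text{whenever }\|e\|\le s. \tag{3.2}$$

*Step 2. Lower it at $h$.* Put $\alpha=\min\{\varepsilon s/4,\ g(h)-q(h)\}>0$. Let $\psi$ be the pointwise supremum of all convex functions $a:E\to\mathbb R$ with

$$a\le g,\qquad a(h)\le g(h)-\alpha. \tag{3.3}$$

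The function $q$ satisfies (3.3). Hence $\psi$ is convex and continuous, $q\le\psi\le g$, and $\psi(h)<g(h)$. We claim that

$$\text{if }\psi(v)<g(v)\text{ and }\zeta\text{ is a subgradient of }\psi\text{ at }v,\text{ then }\|\zeta-\xi\|\le\varepsilon/2. \tag{3.4}$$

Let $a=\psi(v)+\langle\zeta,\cdot-v\rangle$, so that $a\le\psi\le g$. Suppose that $a(h)<g(h)-\alpha$. Then, for small $t>0$, the function $(1-t)a+tg$ satisfies (3.3) and exceeds $\psi$ at $v$, which is impossible. Thus $a(h)\ge g(h)-\alpha$. For $\|e\|\le s$, inequality (3.2) now gives

$$\langle\zeta,e\rangle=a(h+e)-a(h)\le g(h+e)-g(h)+\alpha\le\langle\xi,e\rangle+\varepsilon s/2.$$

This proves (3.4).

*Step 3. Apply Ekeland's principle.* By the minimality of $g$, the function $\psi$ does not satisfy (3.1). So it takes a negative value on $D$. As $\psi\ge q\ge-\varepsilon\rho$ on $D$, (F2) gives $u\in D$ with

$$\psi(u)<0,\qquad \psi(v)-\psi(u)\ge-\tfrac\varepsilon2\|v-u\|\quad\text{for all }v\in D.$$

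From $\varepsilon\|u\|-\varepsilon\rho\le q(u)\le\psi(u)<0$ we get $\|u\|<\rho$. Consequently, every $v\in\Omega$ near $u$ lies in $D$ and satisfies $\psi(v)<0\le g(v)$. If $\zeta$ is a subgradient of $\psi$ at such a point $v$, then

$$\langle\zeta,v-u\rangle\ge\psi(v)-\psi(u)\ge-\tfrac\varepsilon2\|v-u\|.$$

Together with (3.4), this yields $\langle-\xi,v-u\rangle\le\varepsilon\|v-u\|$. Hence $-\xi\in\widehat N_\varepsilon(u;\Omega)$. $\square$

We next deduce the intersection rule of [20, 21], in the form suited to (Q2).

**Proposition 3.2** *Let $C_0,\dots,C_l$ be subsets of an Asplund space $W$ that are closed near $\bar w\in S=\bigcap_{k=0}^lC_k$. Suppose that, for some $\gamma>0$,*

$$d(w,S)\le\gamma\sum_{k=1}^l d(w,C_k)\quad\text{for all }w\in C_0\text{ near }\bar w.$$

*Then $N(\bar w;S)\subset\sum_{k=0}^lN(\bar w;C_k)$.*

**Proof** Let $w^*\in N(\bar w;S)$ be the weak\* limit of $w_n^*\in\widehat N_{\varepsilon_n}(w_n;S)$, where $w_n\to\bar w$ in $S$ and $0<\varepsilon_n\to0$. By uniform boundedness, there is $c$ with $\|w_n^*\|+2\varepsilon_n\le c$ for all $n$. After discarding finitely many terms, we may assume that the hypotheses hold near each $w_n$.

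Put $E=W^{l+1}$, $\Omega=C_0\times\dots\times C_l$ and $\bar u_n=(w_n,\dots,w_n)$. For $v=(v_0,\dots,v_l)\in E$, let

$$\Delta(v)=\sum_{k=1}^l\|v_k-v_0\|,\qquad p_n(v)=2c\gamma\,\Delta(v)-\langle w_n^*,v_0\rangle+3\varepsilon_n\|v\|.$$

Each $p_n$ is continuous and sublinear.

Fix $n$, and let $v$ be small with $\bar u_n+v\in\Omega$. Then $w_n+v_0\in C_0$ and $d(w_n+v_0,C_k)\le\|v_k-v_0\|$ for each $k$. So there is $e\in W$ with $w_n+e\in S$ and $\|e-v_0\|\le2\gamma\Delta(v)$; if $\Delta(v)=0$, take $e=v_0$. Since $e$ is also small, $\langle w_n^*,e\rangle\le2\varepsilon_n\|e\|$. Therefore

$$\langle w_n^*,v_0\rangle\le2\varepsilon_n\|e\|+\|w_n^*\|\,\|e-v_0\|\le2\varepsilon_n\|v_0\|+2c\gamma\,\Delta(v),$$

and so $p_n(v)\ge\varepsilon_n\|v\|$.

Proposition 3.1 now gives $u_n\in\Omega\cap\mathbb B(\bar u_n,\varepsilon_n)$ and $\zeta_n\in\widehat N_{\varepsilon_n}(u_n;\Omega)$ with $-\zeta_n\le p_n$. Varying one coordinate at a time shows that $\zeta_{n,k}\in\widehat N_{\varepsilon_n}(u_{n,k};C_k)$. Evaluating $-\zeta_n\le p_n$ at the vectors $(w,\dots,w)$ gives

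$$\Big\|w_n^*-\sum_{k=0}^l\zeta_{n,k}\Big\|\le3(l+1)\varepsilon_n.$$

The $p_n$ are uniformly bounded on the unit ball, so $(\zeta_n)$ is bounded. By (F3), a subsequence converges weak\*. Since $u_{n,k}\to\bar w$, the components of the limit belong to the cones $N(\bar w;C_k)$, and their sum is $w^*$. $\square$

We return to the notation of Section 2. The next proposition produces the multipliers for both theorems.

**Proposition 3.3** *Let $Z$ be an Asplund space, and let $(\Gamma,f_k,\bar z)$ satisfy* (Q1) *and* (Q2). *If $(z^*,-1)\in N(\bar w;T)$, then there is $\lambda\in\Lambda$ such that*

$$z^*\in\sum_{k\in I}\lambda_k\circ\partial f_k(\bar z)+N(\bar z;\Gamma).$$

**Proof** For $k\notin I$, upper semicontinuity gives $f_k(z)<r$ for all $(z,r)$ near $\bar w$. Thus $T$ and $S$ coincide near $\bar w$. By Proposition 3.2,

$$(z^*,-1)=(z_0^*,-\lambda_0)+\sum_{k\in I}(z_k^*,-\lambda_k),\qquad(z_k^*,-\lambda_k)\in N(\bar w;C_k)\ \text{ for }k\in I\cup\{0\}.$$

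Each $C_k$ is stable under increasing the last coordinate, so every $\varepsilon$-normal to it has last coordinate at most $\varepsilon$. Hence $\lambda_k\ge0$. For $C_0=\Gamma\times\mathbb R$ the last coordinate may also be decreased, so $\lambda_0=0$. Holding that coordinate fixed gives $z_0^*\in N(\bar z;\Gamma)$.

It follows that $\sum_{k\in I}\lambda_k=1$. For $k\in I$ we have $\bar w=(\bar z,f_k(\bar z))$, so $z_k^*\in\lambda_k\circ\partial f_k(\bar z)$ by definition. Put $\lambda_k=0$ for $k\in K\setminus I$. $\square$

### 3.2 Optimality conditions for the minimax problem

In the theorems below, $I$ and $\Lambda$ refer to the values $\varphi_k(\bar x,\bar y)$, and $\partial_y$ denotes the subdifferential in the second variable. The first theorem contains [1, Theorem 3.1]. Finiteness of $\varphi(\bar x,\bar y)$ is implicit there, since (MQC) is imposed at $(\bar y,\varphi(\bar x,\bar y))$.

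**Theorem 3.1** (Necessary condition under metric qualification) *Let $Y$ be an Asplund space, and let $\bar y$ be a local optimal solution of $(P_{\bar x})$ with $\varphi(\bar x,\bar y)$ finite. Suppose that the data $(G(\bar x),\varphi_k(\bar x,\cdot),\bar y)$ satisfy* (H1)–(H3), *or merely* (Q1) *and* (Q2). *Then there is $\lambda\in\Lambda$ such that*

$$0\in\sum_{k\in I}\lambda_k\circ\partial_y\varphi_k(\bar x,\bar y)+N(\bar y;G(\bar x)). \tag{3.5}$$

**Proof** Every $(y,r)\in T$ near $\bar w$ satisfies $r\ge\varphi(\bar x,y)\ge\bar r$. Hence $(0,-1)\in\widehat N_0(\bar w;T)\subset N(\bar w;T)$, and Proposition 3.3 applies. $\square$

The Lipschitz result [1, Theorem 3.2] is a special case.

**Theorem 3.2** (Necessary condition for Lipschitz objectives) *Let $Y$ be an Asplund space, and let $\bar y$ be a local optimal solution of $(P_{\bar x})$. If $G(\bar x)$ is closed and every $\varphi_k(\bar x,\cdot)$ is Lipschitz continuous around $\bar y$, then* (3.5) *holds with $\lambda_k\,\partial_y\varphi_k$ in place of $\lambda_k\circ\partial_y\varphi_k$.*

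**Proof** We show that any data with $\Gamma$ closed and all $f_k$ Lipschitz around $\bar z$ satisfy (Q1) and (Q2). The first condition is clear. Let $L\ge1$ be a common Lipschitz constant, and let $k\in I$. For $w=(z,r)$ and $w'=(z',r')\in C_k$, both near $\bar w$,

$$f_k(z)-r\le L\|z-z'\|+r'-r\le L\|w-w'\|.$$

Since $\bar w\in C_k$, only points $w'$ near $\bar w$ matter in computing $d(w,C_k)$. Hence $f_k(z)-r\le L\,d(w,C_k)$. If $z\in\Gamma$, then $(z,\max\{r,\bar f(z)\})\in S$, and (Q2) follows with $\gamma=L$.

Thus Theorem 3.1 applies. Finally, a locally Lipschitz function on an Asplund space has singular subdifferential $\{0\}$ and a nonempty subdifferential [17, Corollaries 1.81 and 2.25]. So $\lambda_k\circ\partial f_k=\lambda_k\,\partial f_k$ also when $\lambda_k=0$. $\square$

**Remark 3.1** The relation between Lipschitz continuity and (MQC) was left open in [1, Remark 3.1]. If $\Gamma$ is closed and the $f_k$ are Lipschitz around $\bar z$, then both (H2) and (H3) hold. Indeed, (H3) is (Q2) for $\Gamma=Z$. For (H2), take $w$ near $\bar w$ and choose $w'\in C_0$ with $\|w-w'\|\le2d(w,C_0)$. Applying (Q2) at $w'$ to the single function $\bar f$ gives

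$$d(w,S)\le L\,d(w,\operatorname{epi}\bar f)+2(1+L)\,d(w,C_0).$$

The converse implication fails by [1, Example 3.1].

The following example shows that (Q2) can hold when (H3) does not.

**Example 3.1** Let $Z$ be the Euclidean plane, $\bar z=0$ and $\Gamma=\{0\}\times\mathbb R$. Let $f_1,f_2$ be the indicator functions of the closed unit discs centered at $(0,1)$ and $(0,-1)$. Then $S=C_1\cap C_2=\{0\}\times[0,\infty)$. For $w=((0,t),r)\in C_0$,

$$d(w,S)=|t|+\max\{-r,0\}=\max_{k=1,2}d(w,C_k),$$

so (Q2) holds. For $w=((t,0),0)$, however, $d(w,C_1\cap C_2)=|t|$, whereas $d(w,C_k)\le t^2/2$ for $k=1,2$. So (H3) fails.

## 4 Sensitivity analysis

We now apply Proposition 3.3 with $Z=X\times Y$. The result contains [1, Theorem 4.1].

**Theorem 4.1** *Let $X$ and $Y$ be Asplund spaces, let $\mu(\bar x)$ be finite, and let $\bar y\in M(\bar x)$. Suppose that $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)$ and that the data $(\operatorname{gph}G,\varphi_k,(\bar x,\bar y))$ satisfy* (H1)–(H3), *or merely* (Q1) *and* (Q2). *Then for every $x^*\in\partial\mu(\bar x)$ there is $\lambda\in\Lambda$ such that*

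$$(x^*,0)\in\sum_{k\in I}\lambda_k\circ\partial\varphi_k(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G). \tag{4.1}$$

**Proof** Here $\bar r=\mu(\bar x)$ and $T=\{(x,y,r)\mid y\in G(x),\ \varphi(x,y)\le r\}$. By definition, $(x^*,-1)$ is the weak\* limit of a sequence

$$(x_n^*,-\sigma_n)\in\widehat N_{\varepsilon_n}((x_n,r_n);\operatorname{epi}\mu),$$

where $(x_n,r_n)\to(\bar x,\bar r)$ in $\operatorname{epi}\mu$ and $0<\varepsilon_n\to0$.

If $r_n>\mu(x_n)$, then decreasing $r_n$ slightly within $\operatorname{epi}\mu$ shows that $\sigma_n\le\varepsilon_n$. As $\sigma_n\to1$, we have $r_n=\mu(x_n)$ for all large $n$. By $\mu$-inner semicontinuity, there are $y_n\in M(x_n)$ with $y_n\to\bar y$. Thus $w_n=(x_n,y_n,r_n)\in T$ for large $n$, and $w_n\to\bar w$.

The projection $(x,y,r)\mapsto(x,r)$ maps $T$ into $\operatorname{epi}\mu$ and does not increase distances. Hence $(x_n^*,0,-\sigma_n)\in\widehat N_{\varepsilon_n}(w_n;T)$. In the limit, $(x^*,0,-1)\in N(\bar w;T)$, and Proposition 3.3 gives (4.1). $\square$

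**Theorem 4.2** *Let $X$ and $Y$ be Asplund spaces, let $\mu(\bar x)$ be finite, and let $\bar y\in M(\bar x)$. Suppose that $M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)$, that $\operatorname{gph}G$ is closed, and that every $\varphi_k$ is Lipschitz continuous around $(\bar x,\bar y)$. Then every $x^*\in\partial\mu(\bar x)$ satisfies* (4.1) *for some $\lambda\in\Lambda$, with $\lambda_k\,\partial\varphi_k$ in place of $\lambda_k\circ\partial\varphi_k$.*

**Proof** The proof of Theorem 3.2 verifies (Q1) and (Q2) and shows that the two products agree. Apply Theorem 4.1. $\square$

**Remark 4.1** The statement of [1, Theorem 4.2] has "if" where the argument given there proves "only if". Theorem 4.2 is the latter implication, and its converse is false. Take $X=Y=\mathbb R$, $G\equiv\{0\}$, $\varphi_1(x,y)=-|x|$ and $\varphi_2=0$. Then $\mu\equiv0$, yet $x^*=1$ satisfies (4.1) at the origin with $\lambda=(1,0)$.

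## 5 Concluding remarks

Under the assumptions of [1], and also under the weaker conditions (Q1) and (Q2), the multiplier rule and the sensitivity estimate both come from decomposing one normal to the constrained epigraph $T$. The decomposition rests on Proposition 3.1, whose proof uses one minimal convex function, one point of differentiability and one application of Ekeland's principle.

That proposition produces $\varepsilon$-normals rather than exact Fréchet normals, so we do not claim a new proof of the full fuzzy sum rule. The Mordukhovich normal cone is defined through $\varepsilon$-normals, and they suffice for all the results above.
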